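# Sharp Statistical Guarantees for Approximate Stationary Points of Deep Linear and Shallow ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a neural network yields an approximate stationary point, so these are the points whose risk one would like to know. Taheri, Xie, and Lederer (2025) state that all norm-bounded stationary points of $\ell_1$-regularized shallow linear networks have excess risk $n^{-1/2}$ up to logarithms. We show that this fails as stated and replace it by matching upper and lower bounds. For linear networks of any depth and width, the excess risk of an approximate stationary point is, up to constants, $\sum_k\min\{(b_k^*)^2,\lambda^2\}$. Here $b^*$ is the target, and $\lambda$ is a number read off the weights that only has to exceed the noise level. The formula gives fast rates for all norm-bounded stationary points that have not collapsed to nearly zero, and minimax rates without exceptions under a simple constraint on the outer layers. It also gives the exact worst-case rate of nonzero norm-bounded local minima, which is $n^{-1/3}$ in the setting of Taheri et al. We then prove the analogous formula for shallow ReLU networks whose active units are aligned with those of the target.

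## 1 Introduction

Most risk bounds for sparse neural networks concern global optima (Taheri et al., 2021; Wu and Li, 2024), which algorithms cannot be expected to find. Taheri, Xie, and Lederer (2025), henceforth TXL, therefore study stationary points. They consider two-layer linear networks with $p$ parameters and a tuning parameter $r\ge r_{\rm orc}\asymp(\log n)^{3/2}\sqrt{\log(np)/n}$. Their Theorem 1 bounds the excess risk by $5r\sqrt{\log n}$ at every stationary point whose layers have $\ell_1$-norm at most $\sqrt{\log n}$. They conjecture an extension to deep networks.

The zero network is such a stationary point, however, and it has learned nothing (Example 1). Removing it does not repair the bound, even for local minima (Theorem 3). The question is thus which stationary points generalize, and how well. We answer it by computing the risk of each of them up to constants.

**Paper contribution.**

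1. We determine the excess risk of approximate stationary points of linear networks of any depth, including all points covered by Theorem 1 of TXL (Theorem 1).
2. We improve the rate from $n^{-1/2}$ to $s/n$, up to logarithms, for $s$-sparse targets and all such points that have not collapsed. We also show how to exclude collapse (Theorem 2 and Corollary 1).
3. We show that the worst-case rate of nonzero local minima at depth $L$ is $r^{L/(2L-1)}$ (Theorem 3).
4. We extend the risk formula to shallow ReLU networks, without assuming orthogonal rows (Theorem 4).

**Paper outline.** Sections 2 and 3 treat linear and ReLU networks. Section 4 relates the results to earlier work. Section 5 collects the technical tools, Section 6 covers heavy-tailed noise, and Section 7 concludes. Further examples and all proofs are in the Appendix.

**Notations.** We take $n\ge3$ and set $\epsilon_n:=\sqrt{\log(nd)/n}$. The matrix $X\in\mathbb R^{n\times d}$ has rows $x_i^\top$, and $\|z\|_n:=\|Xz\|_2/\sqrt n$. For matrices, $\|\cdot\|_1$ is the entrywise norm. The vector $z_S$ equals $z$ on $S$ and zero elsewhere. The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$. Constants $C$ may change from line to line.

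## 2 Statistical guarantees for linear neural networks

Consider data $y_i=x_i^\top b^*+u_i$, $i=1,\dots,n$, with an arbitrary fixed target $b^*\in\mathbb R^d$.

**Assumption 1 (Model Assumptions).**

1. The $x_i$ are i.i.d. and centered, $\|z^\top x_i\|_{\psi_2}\le K\|z\|_2$ for all $z$, and their covariance matrix $\Sigma$ has eigenvalues in $[1/K,K]$.
2. The noise vector $u$ is independent of $X$.

We write $\sigma_n^2:=\|u\|_2^2/n$. Constants in this section depend only on $K$.

A network $W=(W_1,\dots,W_L)$ with $L\ge2$ layers and scalar output computes $x\mapsto b^\top x$, where

$$b:=\Theta^\top\gamma,\qquad \Theta=(\theta_{jk}):=W_1,\qquad \gamma^\top:=W_L\cdots W_2 .$$

The objective, which is that of TXL when $L=2$, is

$$F(W):=\widehat R(b)+r\sum_{l=1}^L\|W_l\|_1,\qquad \widehat R(b):=\frac1n\|y-Xb\|_2^2,\qquad r>0. \tag{1}$$

The excess risk is $\mathcal E(W):=\|\Sigma^{1/2}(b-b^*)\|_2^2$. For noise with finite variance, this is the generalization risk of $W$ minus that of the target.

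**Example 1 (The Zero Network).** Take $L=2$, $d=1$, $b^*=1$, and standard normal inputs and noise. Near $W=0$ the loss changes quadratically and the penalty linearly, so $W=0$ is a strict local minimum for every sample. Its excess risk is $1$, whereas $5r_{\rm orc}\sqrt{\log n}\to0$. This contradicts Theorems 1 and 2 of TXL, and the target $\max\{x,0\}$ contradicts their Theorem 3 in the same way.

The proof in TXL rescales the layers to make a Taylor remainder nonnegative. Their Proposition 1 supplies such a rescaling for a given direction, but the direction itself changes with the rescaling. The remainder is in fact invariant, and in Example 1 it is negative.

We call $W$ an *approximate stationary point* if, for all $j,k$,

$$\Big|\frac{\partial\widehat R}{\partial\theta_{jk}}+rz_{jk}\Big|\le\frac r2\qquad\text{for some }z_{jk}\in\partial|\theta_{jk}|. \tag{2}$$

Every stationary point satisfies (2). The condition involves only the first layer and can be checked with one gradient evaluation. We define the *effective tuning parameter* and the *ideal risk* by

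$$\lambda(W):=\frac r{\|\gamma\|_\infty}\in(0,\infty],\qquad \Psi(\lambda):=\sum_{k=1}^d\min\{(b_k^*)^2,\lambda^2\}.$$

Given a constant $\nu$, we call $\lambda>0$ *admissible* if

$$\lambda\ge\nu\epsilon_n\sqrt{\sigma_n^2+\Psi(\lambda)}. \tag{3}$$

Since $\Psi(\lambda)/\lambda^2$ is nonincreasing, every value above an admissible one is admissible.

**Theorem 1 (Risk of Approximate Stationary Points of Linear Networks).** *There are constants $\nu,C$ such that, under Assumption 1 and for $\nu\epsilon_n\le1$, the following holds with probability at least $1-1/(2n)$. Simultaneously for all depths, all widths, and all $r>0$, every approximate stationary point with admissible $\lambda(W)$ satisfies*

$$\frac1C\,\Psi\big(\lambda(W)\big)\ \le\ \mathcal E(W)\ \le\ C\,\Psi\big(\lambda(W)\big)$$

*and $\|b\|_1\le C\|b^*\|_1$.*

Neither depth nor width enters the constants, and inexact optimization costs no additive term. In the setting of TXL, $\Psi\le(\log n)^2$ and $\|\gamma\|_\infty\le\sqrt{\log n}$. Hence, with a large enough constant in $r_{\rm orc}$, all their points are admissible with high probability. Admissibility cannot be dropped, because even the global minimizer of (1) can overfit at $r=r_{\rm orc}$ (Example 2 in the Appendix).

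To obtain rates, we use

$$\Psi(\lambda)\le R_q\lambda^{2-q},\qquad R_q:=\sum_{k:\,b^*_k\ne0}|b_k^*|^q,\qquad q\in[0,1]. \tag{4}$$

Following TXL, we call $W$ *reasonable* if $\max_l\|W_l\|_1\le M$. Their choice is $M=\sqrt{\log n}$.

**Theorem 2 (Fast Rates or Collapse).** *Work on the event of Theorem 1. Let $b^*\neq0$, and let $r/M^{L-1}$ be admissible. Then every reasonable approximate stationary point satisfies*

$$\text{(a)}\quad\mathcal E(W)\le C\,\Psi\Big(\frac{rM}{\|b^*\|_2}\Big)\qquad\text{or}\qquad\text{(b)}\quad\|b\|_1\le C\,\frac{rM\|b^*\|_1}{\|b^*\|_2^2}.$$

*If also $M^L\ge C\|b^*\|_1$ and $Cr\|b^*\|_1\le\|b^*\|_2^{3-1/L}$, there is a reasonable exact stationary point satisfying (a).*

Consider the setting of TXL with $r=r_{\rm orc}$ and $\|b^*\|_2$ bounded away from zero, and ignore logarithms. Case (b) says that the network is within $n^{-1/2}$ of the zero function. Every other point has excess risk at most $\min\{n^{-1/2},s/n\}$, where $s=R_0$ is the sparsity of the target. The same holds at any fixed depth once $r$ is multiplied by $M^{L-2}$.

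A convex constraint removes case (b). Call $W$ *anchored* if, for each $l\ge2$, we have $(W_l)_{11}=1$ and all columns of $W_l$ have $\ell_1$-norm at most one. Then $\gamma_1=\|\gamma\|_\infty=1$, so $\lambda(W)=r$. The first layer remains unconstrained, so stationary points of the constrained problem satisfy (2). Theorem 1 and (4) give the following.

**Corollary 1 (Guarantees Without Exceptions).** *On the event of Theorem 1 and for admissible $r$, every anchored approximate stationary point satisfies $\mathcal E(W)\le C\Psi(r)$. In particular, if $\sigma\ge\sigma_n$, $r=2\nu\sigma\epsilon_n$, and $R_qr^{2-q}\le\sigma^2$, then*

$$\mathcal E(W)\le CR_q\Big(\frac{\sigma^2\log(nd)}n\Big)^{1-q/2}.$$

When $\log n\lesssim\log d$, this is the minimax rate over $\ell_q$-balls in the high-dimensional regime of Raskutti et al. (2011).

We return to the unconstrained objective and ask how bad a nonzero local minimum can be.

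**Theorem 3 (Exact Rate for Nonzero Local Minima).** *Let $\rho:=r^{L/(2L-1)}$.*

1. *On the event of Theorem 1, every local minimizer $W\neq0$ of (1) has $\lambda(W)\le C\rho$. If $\lambda(W)$ is admissible, then $\mathcal E(W)\le C\Psi(\rho)\le C\min\{R_0\rho^2,R_1\rho\}$.*
2. *Let inputs and noise be standard normal, $C\epsilon_n\le\rho\le1/4$, and $2\le s\le\min\{d,1+4/\rho\}$. There is an $s$-sparse target with $\|b^*\|_1\le1$ for which, with probability at least $1-1/n$, (1) has a local minimizer $W\ne0$ with $\max_l\|W_l\|_1\le1$ and $\mathcal E(W)\ge(s-1)\rho^2/64$.*

The choice $s=1+\lfloor4/\rho\rfloor$ gives $\mathcal E(W)\ge\rho/32$. For $L=2$, $d=n$, and $r=r_{\rm orc}$, the worst nonzero reasonable local minimum therefore has excess risk $n^{-1/3}$ up to logarithms.

## 3 Statistical guarantees for shallow ReLU neural networks

We now consider networks $f(x)=\sum_{j=1}^w\gamma_j(\theta_j^\top x)_+$ and the objective

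$$\frac1n\sum_{i=1}^n\big(y_i-f(x_i)\big)^2+r\big(\|\gamma\|_1+\|\Theta\|_1\big). \tag{5}$$

The data are $y_i=f^*(x_i)+u_i$ for a network $f^*$ with parameters $(\gamma^*,\Theta^*)$. We write $v_j:=\gamma_j\theta_j$, $v_j^*:=\gamma_j^*\theta_j^*$, and $\mathcal E(f):=\mathbb E_x(f(x)-f^*(x))^2$.

**Assumption 2 (Model Assumptions, ReLU).** The $x_i$ are i.i.d. $\mathcal N(0,I_d)$. The $u_i$ are i.i.d., centered, and independent of $X$, with $\|u_i\|_{\psi_2}\le\sigma$. Moreover, $\sum_j\|v_j^*\|_2\le V$, and for some $\phi\in(0,1]$,

$$\mathbb E\Big(\sum_j\delta_j^\top x\,\mathbf 1\{\theta_j^{*\top}x>0\}\Big)^2\ge\phi\sum_j\|\delta_j\|_2^2\qquad\text{for all }\delta_1,\dots,\delta_w\in\mathbb R^d. \tag{6}$$

Condition (6) holds for some $\phi$ whenever the rows $\theta_j^*$ are nonzero and pairwise non-collinear. For orthogonal rows it holds with $\phi=1/12$ (Lemma 3). Some $\gamma_j^*$ may be zero.

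Choose $\kappa_{ij}\in[0,1]$, equal to $\mathbf 1\{\theta_j^\top x_i>0\}$ whenever $\theta_j^\top x_i\neq0$, and put

$$g_j:=\frac2n\sum_{i=1}^n\big(f(x_i)-y_i\big)\kappa_{ij}x_i .$$

The generalized derivatives of the loss in $\theta_{jk}$ and $\gamma_j$ are $\gamma_jg_{jk}$ and $\theta_j^\top g_j$. We call $(\gamma,\Theta)$ an *approximate stationary point* if, for some choice of $\kappa$, the analogue of (2) holds for all parameters of both layers. This includes all Clarke stationary points. Each unit now has its own effective tuning parameter $\lambda_j:=r/|\gamma_j|\in(0,\infty]$.

**Theorem 4 (Risk of Approximate Stationary Points of Shallow ReLU Networks).** *There are constants $\nu,C$ depending only on $w$ and $\phi$ such that, under Assumption 2 and for $\nu\epsilon_n\le1$, the following holds with probability at least $1-1/n$. Every approximate stationary point of (5) with*

$$\sum_j\|v_j\|_2\le V,\qquad\min_j\lambda_j\ge\nu(V+\sigma)\epsilon_n,\qquad\max_{j:\,\theta_j\ne0}\angle(\theta_j,\theta_j^*)\le\frac{\phi}{16w}$$

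*satisfies*

$$\frac1C\sum_{j,k}\min\{(v^*_{jk})^2,\lambda_j^2\}\ \le\ \mathcal E(f)\ \le\ C\sum_{j,k}\min\{(v^*_{jk})^2,\lambda_j^2\}.$$

The angle condition takes the place of the requirement in TXL that certain inner products be approximately zero. Its tolerance does not shrink with $n$ or $d$. Units may be dead, and the formula then charges for them.

Suppose that $\Theta^*$ has $s$ nonzero entries, $1/M\le|\gamma_j|\le M$ for all $j$, and $r=M\nu(V+\sigma)\epsilon_n$. Then Theorem 4 gives the fast rate

$$\mathcal E(f)\le CM^4(V+\sigma)^2\,\frac{s\log(nd)}n .$$

Example 3 in the Appendix shows that such stationary points exist.

## 4 Related literature

Loh and Wainwright (2015) and Elsener and van de Geer (2019) bound the error of stationary points under curvature conditions. TXL proposed to carry this program over to networks, and we use their objective and their notion of reasonable points.

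Several works describe regularized landscapes. Ziyin et al. (2022) show that weight decay creates a bad minimum at zero in deep linear networks, and TXL observe a local minimum at zero in their own Example 1. Chen et al. (2025) classify the critical points of regularized deep matrix factorization. Ergen and Pilanci (2023) characterize stationary points of ReLU networks through lasso problems. Our concern is the risk of stationary points. Zhang et al. (2017) find statistically slow local minima for separable penalties and specially constructed designs, whereas Theorem 3 uses an isotropic design.

Our statistical arguments build on lasso theory. The quantity $\Psi$ is the ideal risk of Donoho and Johnstone (1994); see also Candès and Tao (2007). Testing first-order conditions against a sparse approximation follows Koltchinskii et al. (2011). Bounding the number of selected variables by the prediction error follows Bickel et al. (2009). Bellec (2018) and van de Geer (2018) give tight bounds for the lasso itself. Balancing layers by rescaling is standard (Neyshabur et al., 2014), and anchoring is close in spirit to the scale regularization of Taheri et al. (2021).

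For ReLU targets, local analyses without sparsity are due to Zhong et al. (2017) and Zhou et al. (2021). The splitting in Proposition 3 is of the kind used there. Li et al. (2026) and Zimmermann et al. (2026) obtain global landscape results for targets of rank at most two. We know of no earlier matching risk bounds for individual stationary points of $\ell_1$-regularized networks.

## 5 Technical results

### 5.1 Technical results for linear neural networks

The first result shows that hidden units cannot cancel each other. As a consequence, $b$ nearly satisfies the optimality conditions of a lasso.

**Proposition 1 (Gradients at Approximate Stationary Points).** *Let $W$ satisfy (2) with $\lambda=\lambda(W)<\infty$, and let $g:=\nabla\widehat R(b)$. Then $\|g\|_\infty\le3\lambda/2$, and $g_k\operatorname{sign}(b_k)\le-\lambda/2$ whenever $b_k\ne0$.*

**Proposition 2 (Structure of Local Minima).** *A local minimizer $W\neq0$ of (1) uses exactly one unit in each hidden layer, and all its layers have the same $\ell_1$-norm $N$. In particular, $\|b\|_1=N^L$ and $\|\gamma\|_\infty=N^{L-1}$.*

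Let $\mathcal T$ be the set of vectors $b^*_{\{k:\,|b_k^*|\le\lambda\}}$, $\lambda\ge0$. It contains zero and at most $d$ other vectors.

**Lemma 1 (Empirical Processes).** *Under Assumption 1, there is $C_0=C_0(K)$ such that, with probability at least $1-1/(2n)$, we have $\|X^\top u/n\|_\infty\le C_0\sigma_n\epsilon_n$ and*

$$\Big|\|h-t\|_n-\|\Sigma^{1/2}(h-t)\|_2\Big|\le C_0\epsilon_n\big(\|h\|_1+\|t\|_2\big)\qquad\text{for all }h\in\mathbb R^d,\ t\in\mathcal T. \tag{7}$$

### 5.2 Technical results for shallow ReLU neural networks

Let $\chi_j^*:=\mathbf 1\{\theta_j^{*\top}x>0\}$. Let $\chi_j:=\mathbf 1\{\theta_j^\top x>0\}$ if $\theta_j\neq0$, and $\chi_j:=\chi_j^*$ otherwise. Put $\delta_j:=v_j-v_j^*$ and $\|\delta\|^2:=\sum_j\|\delta_j\|_2^2$.

**Proposition 3 (Geometry of Aligned Networks).** *Under Assumption 2 and the angle condition of Theorem 4, the function $Q:=f-f^*-\sum_j\delta_j^\top x\,\chi_j$ satisfies*

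$$2\|Q\|_{L^2}\le\tfrac12\sqrt\phi\,\|\delta\|\le\|f-f^*\|_{L^2}.$$

**Lemma 2 (Empirical Processes, ReLU).** *Let Assumption 2 hold and $\epsilon_n\le1$. With probability at least $1-1/(2n)$, we have $\|y\|_2\le C(V+\sigma)\sqrt n$ and*

$$\Big|\frac1n\sum_{i=1}^nZ_i\kappa_i\,h^\top x_i-\mathbb E\big[Z\,\mathbf 1\{\theta^\top x>0\}\,h^\top x\big]\Big|\le C\epsilon_n\sqrt{|J|}.$$

*The latter holds for all $J\subset\{1,\dots,d\}$ with $|J|\le\epsilon_n^{-2}$, all unit vectors $\theta,h,v$ supported in $J$, both $Z=y/(V+\sigma)$ and $Z=(v^\top x)_+$, and all $\kappa_i\in[0,1]$ that equal $\mathbf 1\{\theta^\top x_i>0\}$ whenever $\theta^\top x_i\ne0$. The constant $C$ is absolute.*

**Lemma 3 (Nondegeneracy).** *Condition (6) holds for some $\phi>0$ if the $\theta_j^*$ are nonzero and pairwise non-collinear. If they are also orthogonal, it holds with $\phi=1/12$.*

## 6 Heavy-tailed noise

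The noise enters Theorem 1 only through $\sigma_n$. If $\mathbb Eu_i^2\le\sigma^2$, Markov's inequality gives $\sigma_n\le t\sigma$ with probability at least $1-t^{-2}$, even for dependent $u_i$. If the $u_i$ are also independent with $\mathbb Eu_i^4\le\kappa\sigma^4$, Chebyshev's inequality gives $\sigma_n^2\le2\sigma^2$ with probability at least $1-\kappa/n$. The guarantees for linear networks therefore keep their Gaussian rates under four moments. The factor $(\log(np))^\alpha$ in the heavy-tailed tuning parameter of TXL is not needed.

## 7 Discussion

Above the noise level, the risk of an approximate stationary point of a linear network is determined by the ratio of the tuning parameter to the largest outer weight. Upper bounds on the weights prevent overfitting, but good generalization also needs a lower bound on the outer weights.

The results have three limits:

1. They do not describe points with inadmissible $\lambda(W)$.
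2. They do not say which stationary point an algorithm reaches, although this does not matter for anchored networks.
3. Theorem 4 needs Gaussian inputs and aligned units, and its constants depend on $w$.

Some dependence on $w$ is unavoidable. For $f^*(x)=\sum_{j\le w}(x_j)_+$, the zero network has excess risk at least $w^2/(2\pi)$, while the sum in Theorem 4 equals $w$. Deep ReLU networks remain open.

## A Appendix: Examples and auxiliary results

We use two known concentration results.

*Bernstein's inequality.* For independent centered $\xi_i$ with $\|\xi_i\|_{\psi_1}\le B$,

$$\mathbb P\Big(\Big|\frac1n\sum_{i=1}^n\xi_i\Big|>t\Big)\le2\exp\big(-cn\min\{t^2/B^2,t/B\}\big).$$

*Matrix deviation inequality* (Liaw et al., 2016, Theorem 1.4). Let $A$ have $n$ independent isotropic rows with sub-Gaussian norm at most $B$. Let $T$ be a bounded set with Gaussian width $\omega(T)$. With probability at least $1-e^{-t^2}$,

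$$\sup_{z\in T}\big|\|Az\|_2-\sqrt n\|z\|_2\big|\le CB^2\Big(\omega(T)+t\sup_{z\in T}\|z\|_2\Big).$$

We also need a way to realize a given $b\neq0$. Put $N:=\|b\|_1^{1/L}$. The *path network* of $b$ has $b^\top/N^{L-1}$ as the first row of $W_1$, has $(W_l)_{11}=N$ for $l\ge2$, and is zero elsewhere. For any network, $\|b\|_1\le\prod_l\|W_l\|_1$, so the arithmetic–geometric mean inequality gives

$$F(W)\ge G(b):=\widehat R(b)+Lr\|b\|_1^{1/L},\qquad\text{with equality for path networks.} \tag{8}$$

**Example 2 (Overfitting Global Minima).** Take $L=2$, $d=4n$, $b^*=0$, standard normal inputs and noise, and $r=o(n^{-1/4})$. With probability tending to one, the $n$ singular values of $X$ lie in $[\sqrt n/2,4\sqrt n]$ and $\|y\|_2/\sqrt n\in[0.9,1.1]$. The interpolant of minimal Euclidean norm then has $\ell_1$-norm at most $5\sqrt n$. By (8), $\min F\le2r(5\sqrt n)^{1/2}\to0$. For large $n$, every global minimizer thus has $\|b\|_n\ge0.8$ and hence $\mathcal E(W)\ge0.04$, although $\Psi\equiv0$.

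**Example 3 (Existence of Aligned Stationary Points).** Fix a ReLU target satisfying Assumption 2, with all $\gamma_j^*\neq0$ and $\sum_j\|v_j^*\|_2<V$, that uses a fixed set $J^*$ of inputs. Let $n$ and $d$ grow with $\epsilon_n\to0$, and let $r$ be a large constant multiple of $\epsilon_n$.

Restrict the network to the inputs in $J^*$ and give each $\gamma_j$ the sign of $\gamma_j^*$. Minimize the loss plus $2r\sum_j\|v_j\|_1^{1/2}$ over a small closed ball around $(v_j^*)_j$. By the uniform law of large numbers and Proposition 3, the minimizer converges in probability to the center. With probability tending to one it is therefore interior and aligned. Its parametrization with $|\gamma_j|=\|\theta_j\|_1$ is then a local minimizer of (5) restricted to $J^*$.

The remaining input coordinates are independent of this construction. Conditionally, each $g_{jk}$ with $k\notin J^*$ is centered Gaussian with variance $O_{\mathbb P}(1/n)$, the bound being uniform in $j,k$ and at most $C(V+\sigma)^2/n$ with probability tending to one. A union bound gives $|\gamma_jg_{jk}|\le r$ for all these $j,k$. The point is thus stationary for the full objective and meets the conditions of Theorem 4.

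## B Appendix: Proofs for linear networks

### B.1 Proof of Theorem 1

*Proof.* If $\lambda:=\lambda(W)=\infty$, then $b=0$ and $\Psi(\lambda)=\|b^*\|_2^2$, and the claim is immediate. Otherwise, work on the event of Lemma 1. Define

$$\Delta:=b-b^*,\quad S:=\{k:|b_k^*|>\lambda\},\quad T:=\operatorname{supp}b,\quad t:=b^*_{S^c},\quad h:=b-b_S^*=\Delta+t,$$

as well as $D^2:=\mathcal E(W)$ and $\psi^2:=\Psi(\lambda)=\lambda^2|S|+\|t\|_2^2$.

Set $\epsilon:=C_0\epsilon_n$ and $\eta:=C_0/\nu$. No constant $C$ below depends on $\nu$, so we may take $\eta\le1/8$ as small as needed. The condition $\nu\epsilon_n\le1$ and (3) give

$$\epsilon\le\eta,\qquad\epsilon\psi\le\eta\lambda,\qquad\|X^\top u/n\|_\infty\le\lambda/8.$$

By Proposition 1, the vector $e:=X^\top X\Delta/n=g/2+X^\top u/n$ therefore satisfies

$$\|e\|_\infty\le\lambda,\qquad e_k\operatorname{sign}(b_k)\le-\lambda/8\quad\text{for }k\in T. \tag{9}$$

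*Step 1: Upper bound.* We use 1. $h=\Delta+t$ and Young's inequality, 2. (9) and $h_{S^c}=b_{S^c}$, and 3. $h_S=\Delta_S$ to obtain

$$\tfrac12\|\Delta\|_n^2-\tfrac12\|t\|_n^2\ \le\ e^\top h\ \le\ \lambda\|h_S\|_1-\tfrac\lambda8\|h_{S^c}\|_1\ =\ \tfrac98\lambda\|\Delta_S\|_1-\tfrac\lambda8\|h\|_1 .$$

Cauchy–Schwarz gives $\lambda\|\Delta_S\|_1\le\sqrt K\psi D$, and (7) gives $\|t\|_n\le(\sqrt K+1)\psi$. Hence

$$\|\Delta\|_n^2+\lambda\|h\|_1\le C\psi(\psi+D). \tag{10}$$

Applying (7) to $\Delta=h-t$, and then (10) and $\epsilon\psi\le\eta\lambda$, yields

$$\big|\|\Delta\|_n-D\big|\le\epsilon\|h\|_1+\epsilon\psi\le C\eta(\psi+D). \tag{11}$$

Thus $D\le\sqrt{C\psi(\psi+D)}+C\eta(\psi+D)$, which for small $\eta$ implies $D\le C\psi$.

Inserting this into (10) and using $\psi^2\le\lambda\|b^*\|_1$ gives $\|b\|_1\le\|b^*\|_1+\|h\|_1\le C\|b^*\|_1$.

*Step 2: Lower bound.* Let $z:=\operatorname{sign}(b)$. We use 1. (9), 2. Cauchy–Schwarz, and 3. (7) with $t=0$ to obtain

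$$\tfrac\lambda8|T|\ \le\ -e^\top z\ \le\ \|\Delta\|_n\|z\|_n\ \le\ \|\Delta\|_n\big(\sqrt{K|T|}+\epsilon|T|\big).$$

By Step 1, $\epsilon\|\Delta\|_n\le C\epsilon\psi\le C\eta\lambda\le\lambda/16$ for small $\eta$. Together with (11), this gives

$$\lambda\sqrt{|T|}\le C\|\Delta\|_n\le C(D+\eta\psi).$$

Since $\Delta_k=-b_k^*$ for $k\notin T$,

$$\psi^2\le\lambda^2|T|+\|\Delta\|_2^2\le CD^2+C\eta^2\psi^2 .$$

For small $\eta$, we conclude that $\psi\le CD$. ∎

### B.2 Proof of Theorem 2

*Proof.* A reasonable $W$ has $\|\gamma\|_\infty\le M^{L-1}$, so $\lambda:=\lambda(W)$ is admissible. If $\lambda=\infty$, then $b=0$ and (b) holds. Otherwise,

$$\|b\|_1\le\|\gamma\|_\infty\|\Theta\|_1\le rM/\lambda. \tag{12}$$

*Case 1: $\|b\|_2\ge\|b^*\|_2/2$.* By (12), $\lambda\le2rM/\|b^*\|_2$. Theorem 1 and the inequality $\Psi(2t)\le4\Psi(t)$ give (a).

*Case 2: $\|b\|_2<\|b^*\|_2/2$.* Theorem 1 and (4) give $\|b^*\|_2^2/4\le\|b-b^*\|_2^2\le C\lambda\|b^*\|_1$. Inserting this lower bound on $\lambda$ into (12) gives (b).

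*Existence.* Let $\hat b(\lambda)$ minimize $\widehat R(b)+\lambda\|b\|_1$. All minimizers have the same fitted values and hence the same $\ell_1$-norm. By compactness, this norm is continuous in $\lambda>0$. Each $\hat b(\lambda)$ is computed by a network of width one with $\gamma=r/\lambda$ that satisfies (2), so Theorem 1 applies to it for admissible $\lambda$.

Put $\lambda_1:=rM^{1-L}$ and $\lambda_2:=r(\|b^*\|_2/2)^{1/L-1}$. The two extra conditions, with a large enough constant, ensure that $\lambda_1\le\lambda_2$ and that on $[\lambda_1,\lambda_2]$

$$\|\hat b(\lambda)\|_1\le M^L,\qquad\|\hat b(\lambda)-b^*\|_2^2\le C\lambda_2\|b^*\|_1\le\|b^*\|_2^2/4 .$$

Hence $\lambda\|\hat b(\lambda)\|_1^{1-1/L}$ is at most $r$ at $\lambda_1$ and at least $r$ at $\lambda_2$. Choose $\lambda$ where it equals $r$, and take the path network of $\hat b(\lambda)$. Then $\lambda N^{L-1}=r$ and $N\le M$.

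The derivative of the loss in the first row of $W_1$ is $N^{L-1}g\in-r\,\partial\|\hat b\|_1$. In each later path weight it is $g^\top\hat b/N=-r$, and in all other weights it is zero. The network is thus stationary and reasonable, and it falls under Case 1. ∎

### B.3 Proof of Theorem 3

*Proof. Claim 1.* Let $N$ be as in Proposition 2. Multiplying all layers by $t^{1/L}$ shows that $t\mapsto\widehat R(tb)+LrNt^{1/L}$ has a local minimum at $t=1$. Its second derivative there is nonnegative. Together with (7), this gives

$$rN/2\le(1-1/L)\,rN\le2\|b\|_n^2\le C\|b\|_1^2=CN^{2L}.$$

Hence $N^{2L-1}\ge r/C$ and $\lambda(W)=r/N^{L-1}\le C\rho$. The risk bound follows from Theorem 1 and (4).

*Claim 2.* Take $b^*=(2\rho,\rho/8,\dots,\rho/8,0,\dots,0)$ with $s$ nonzero entries, so that $\|b^*\|_1\le2\rho+1/2\le1$. By Bernstein's inequality and a union bound, with probability at least $1-1/n$ all entries of $X^\top X/n-I_d$ and $X^\top u/n$ are $O(\epsilon_n)$. Let $e_1$ be the first unit vector. Since $\rho\ge C\epsilon_n$,

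$$\big\|\nabla\widehat R(te_1)-2(te_1-b^*)\big\|_\infty\le\rho/8\qquad\text{for }t\in[\rho,2\rho].$$

The slope of $t\mapsto Lrt^{1/L}$ equals $\rho$ at $t=\rho$ and is at least $\rho/2$ on $(0,2\rho]$. The derivative of $t\mapsto G(te_1)$ is therefore at most $-7\rho/8$ at $\rho$ and at least $3\rho/8$ at $2\rho$. So this function attains its minimum over $[\rho,2\rho]$ at an interior point $t_0$.

For $k\neq1$, the $k$th entry of $\nabla\widehat R(te_1)$ is at most $3\rho/8$ in absolute value. Let $h_1=0$, $t\ge\rho$, and $t+\|h\|_1\le2\rho$. Convexity of $\widehat R$ and the bound on the slope give

$$G(te_1+h)\ge G(te_1)+\Big(\frac\rho2-\frac{3\rho}8\Big)\|h\|_1\ge G(t_0e_1).$$

Hence $t_0e_1$ is a local minimizer of $G$. By (8) and continuity of $W\mapsto b$, its path network is a local minimizer of $F$. Its layers have norm $t_0^{1/L}\le1$. It misses $s-1$ coefficients of size $\rho/8$, which gives the bound on the risk. ∎

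### B.4 Proof of Proposition 1

*Proof.* We have $\partial\widehat R/\partial\theta_{jk}=\gamma_jg_k$. Applying (2) to an index $j$ with $|\gamma_j|=\|\gamma\|_\infty$ gives $|g_k|\le3\lambda/2$ for all $k$.

If $\theta_{jk}\neq0$, then (2) gives $\gamma_jg_k\operatorname{sign}(\theta_{jk})\le-r/2$. Hence $|g_k|\ge\lambda/2$, and $\gamma_j\theta_{jk}$ has the sign opposite to $g_k$. This holds for every nonzero summand of $b_k=\sum_j\gamma_j\theta_{jk}$, which proves the second claim. ∎

### B.5 Proof of Proposition 2

*Proof. Step 1: Balance.* Multiplying row $j$ of $W_l$ by $t>0$ and dividing column $j$ of $W_{l+1}$ by $t$ leaves $b$ unchanged. At any local minimizer, this row and this column therefore have the same $\ell_1$-norm. Summing over $j$ shows that all layers have the same norm $N$, which is positive because $W\ne0$.

*Step 2: One unit per layer.* Fix $l<L$ and put $c^\top:=W_L\cdots W_{l+1}$. Suppose that rows $j\ne j'$ of $W_l$ are nonzero, labeled so that $|c_j|\le|c_{j'}|$. We have $c_j\neq0$, since otherwise shrinking row $j$ would decrease $F$.

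Add $tc_j/c_{j'}$ times row $j$ to row $j'$, and then multiply row $j$ by $1-t$. This preserves $c^\top W_l$, hence $b$, and does not increase the penalty. For small $t>0$, the new point is therefore again a local minimizer. But row $j$ has shrunk while column $j$ of $W_{l+1}$ has not, contradicting Step 1.

So $W_l$ has exactly one nonzero row, and by Step 1 only the matching column of $W_{l+1}$ is nonzero. The formulas for $\|b\|_1$ and $\|\gamma\|_\infty$ follow. ∎

### B.6 Proof of Lemma 1

*Proof.* Given $u$, each entry of $X^\top u/n$ is a sum of independent centered variables and has sub-Gaussian norm at most $C\sigma_n/\sqrt n$. A union bound proves the first claim with probability at least $1-1/(4n)$.

For (7), let $H$ be the convex hull of the signed coordinate vectors and the vectors $\pm t/\|t\|_2$, $t\in\mathcal T\setminus\{0\}$. The polytope $\Sigma^{1/2}H$ has at most $4d$ vertices, each of norm at most $\sqrt K$. Its Gaussian width is thus at most $\sqrt{2K\log(4d)}$. Apply the matrix deviation inequality to $X\Sigma^{-1/2}$ and this polytope, with failure probability $1/(4n)$. Since $h-t\in(\|h\|_1+\|t\|_2)H$, (7) follows by homogeneity. ∎

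## C Appendix: Proofs for shallow ReLU networks

### C.1 Proof of Theorem 4

*Proof.* Work on the events of Lemma 2 and of Lemma 1 with $\mathcal T=\{0\}$. Put $\eta:=1/\nu$. Constants $C$ depend on $w$ and $\phi$ but not on $\nu$.

If one of $\gamma_j,\theta_j$ is zero, the derivative of the loss in the other vanishes, so approximate stationarity forces the other to be zero too. Let $A$ be the set of the remaining, active units. For every $j$, define

$$S_j:=\{k:|v^*_{jk}|>\lambda_j\},\quad T_j:=\operatorname{supp}v_j,\quad t_j:=(v_j^*)_{S_j^c},\quad h_j:=\delta_j+t_j .$$

Each $h_j$ is supported in $J:=\bigcup_j(S_j\cup T_j)$, and $h_j=0$ for $j\notin A$. Write

$$D^2:=\mathcal E(f),\qquad\psi^2:=\sum_{j,k}\min\{(v_{jk}^*)^2,\lambda_j^2\},\qquad\tau^2:=\sum_{j\in A}\lambda_j^2|T_j|.$$

Proposition 3 gives $\|\delta\|\le CD$. For $j\in A$, approximate stationarity gives

$$\|g_j\|_\infty\le\tfrac32\lambda_j,\qquad g_{jk}\operatorname{sign}(v_{jk})\le-\tfrac12\lambda_j\quad\text{for }k\in T_j. \tag{13}$$

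*Step 1: The network is sparse.* By (13),

$$\frac2n\sum_i\big(f(x_i)-y_i\big)f(x_i)=\sum_jg_j^\top v_j\le0 .$$

Hence the residual vector has Euclidean norm at most $\|y\|_2\le C(V+\sigma)\sqrt n$. For $j\in A$, we use 1. (13) and 2. Cauchy–Schwarz and (7) to obtain

$$\tfrac12\lambda_j|T_j|\le-g_j^\top\operatorname{sign}(v_j)\le C(V+\sigma)\Big(\sqrt{|T_j|}+\epsilon_n|T_j|\Big).$$

Since $(V+\sigma)\epsilon_n\le\eta\lambda_j$, for small $\eta$ this gives $\sqrt{|T_j|}\le C(V+\sigma)/\lambda_j\le C\eta/\epsilon_n$. Also $\sqrt{|S_j|}\le V/\lambda_j\le\eta/\epsilon_n$. Thus $|J|\le\epsilon_n^{-2}$ for small $\eta$.

*Step 2: Population gradients.* Let $\bar g_j:=2\,\mathbb E[(f-f^*)\chi_jx]$. Cauchy–Schwarz gives $\|\bar g_j\|_2\le2D$.

The function $f$ is a linear combination of functions $(v^\top x)_+$ with unit vectors $v$ supported in $J$, and its absolute coefficients sum to at most $V$. Lemma 2 therefore yields, for $j\in A$,

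$$\|(g_j-\bar g_j)_J\|_2\le C(V+\sigma)\epsilon_n\sqrt{|J|}\le C\eta\,\min_l\lambda_l\,\sqrt{|J|}\le C\eta(\tau+\psi). \tag{14}$$

With (13), we get $\lambda_j\sqrt{|T_j|}/2\le\|(g_j)_J\|_2\le2D+C\eta(\tau+\psi)$. Summing over $j\in A$ and taking $\eta$ small gives

$$\tau\le C(D+\eta\psi). \tag{15}$$

*Step 3: Lower bound.* Since $\delta_{jk}=-v_{jk}^*$ for $k\notin T_j$, (15) gives

$$\psi^2\le\tau^2+\|\delta\|^2\le CD^2+C\eta^2\psi^2 .$$

Hence $\psi\le CD$ for small $\eta$.

*Step 4: Upper bound.* We have $\sum_jh_j^\top x\,\chi_j=f-f^*-Q+\sum_jt_j^\top x\,\chi_j$. By Proposition 3, $\|Q\|_{L^2}\le D/2$, so

$$\sum_{j\in A}\bar g_j^\top h_j\ge2D^2-2D\|Q\|_{L^2}-2D\sum_j\|t_j\|_2\ge D^2-2\sqrt w\,D\psi .$$

On the other hand, $h_j$ equals $\delta_j$ on $S_j$ and $v_j$ off $S_j$. Thus (13) and Cauchy–Schwarz give

$$\sum_{j\in A}g_j^\top h_j\le\tfrac32\sum_{j\in A}\lambda_j\|(\delta_j)_{S_j}\|_1\le\tfrac32\psi\|\delta\|\le C\psi D .$$

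By (14), (15), and $\sum_j\|h_j\|_2\le C(D+\psi)$, the left-hand sides of these two displays differ by at most $C\eta(D+\psi)^2$. Hence $D^2\le C\psi D+C\eta(D+\psi)^2$, and $D\le C\psi$ for small $\eta$. ∎

### C.2 Proof of Proposition 3

*Proof.* Since $f=\sum_jv_j^\top x\,\chi_j$ and $f^*=\sum_jv_j^{*\top}x\,\chi_j^*$, we have $Q=\sum_jv_j^{*\top}x\,(\chi_j-\chi_j^*)$.

Fix $j$ with $\theta_j\ne0$ and $\alpha_j:=\angle(\theta_j,\theta_j^*)>0$. For all other $j$, we have $\chi_j=\chi_j^*$. Let $\Pi$ be the projection onto the span of $\theta_j$ and $\theta_j^*$. The event $B_j:=\{\chi_j\ne\chi_j^*\}$ depends only on the direction of $\Pi x$ and has probability $\alpha_j/\pi$. Hence $\mathbb E[\|\Pi x\|_2^2\mathbf 1_{B_j}]=2\alpha_j/\pi$.

The distance from $v_j^*$ to the line spanned by $\theta_j$ is $\|v_j^*\|_2\sin\alpha_j$, and $v_j$ lies on that line. On $B_j$ we therefore have

$$|v_j^{*\top}x|\le\|v_j^*\|_2\sin(\alpha_j)\|\Pi x\|_2\le\|\delta_j\|_2\|\Pi x\|_2 .$$

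It follows that $\mathbb E[(v_j^{*\top}x)^2\mathbf 1_{B_j}]\le\alpha_j\|\delta_j\|_2^2$. Splitting $x$ into the independent parts $\Pi x$ and $x-\Pi x$ shows that also $\mathbb E[(\delta_j^\top x)^2\mathbf 1_{B_j}]\le\alpha_j\|\delta_j\|_2^2$.

By the triangle inequality and $\alpha_j\le\phi/(16w)$, both $Q$ and $Q':=\sum_j\delta_j^\top x\,(\chi_j-\chi_j^*)$ have $L^2$-norm at most $\sqrt\phi\|\delta\|/4$. Finally, $f-f^*=\sum_j\delta_j^\top x\,\chi_j^*+Q+Q'$, so (6) gives $\|f-f^*\|_{L^2}\ge\sqrt\phi\|\delta\|/2$. ∎

### C.3 Proof of Lemma 2

*Proof.* In both cases $\|Z\|_{\psi_2}\le C$. The bound on $\|y\|_2$ thus follows from Bernstein's inequality, with probability at least $1-1/(4n)$. We prove the second claim by bracketing.

Fix $J$ with $1\le m:=|J|\le\epsilon_n^{-2}\le n$. Take an $n^{-2}$-net of the unit sphere of $\mathbb R^J$ with at most $(3n^2)^m$ points. Let $\theta_0,h_0,v_0$ be net points nearest to $\theta,h,v$, let $Z_0$ be $Z$ with $v$ replaced by $v_0$, and put $\xi:=\|x_J\|_2$. Define

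$$A_0:=Z_0\,\mathbf 1\{\theta_0^\top x>0\}\,h_0^\top x,\qquad B_0:=\frac{\xi^2+\xi|Z_0|}{n^2}+|Z_0\,h_0^\top x|\,\mathbf 1\Big\{|\theta_0^\top x|\le\frac{\xi}{n^2}\Big\}.$$

If $|\theta_0^\top x|>\xi/n^2$, then $\theta^\top x$ is nonzero and has the sign of $\theta_0^\top x$. Hence $|Z\kappa\,h^\top x-A_0|\le B_0$ for every permitted value of $\kappa$.

Both $A_0$ and $B_0$ have sub-exponential norm at most $C$. Moreover,

$$\mathbb P\big(|\theta_0^\top x|\le\xi/n^2\big)\le\mathbb P\big(|\theta_0^\top x|\le1/n\big)+\mathbb P(\xi\ge n)\le2/n,$$

so Cauchy–Schwarz gives $\mathbb EB_0\le C/\sqrt n\le C\epsilon_n$.

For given $m$, there are at most $4d^m(3n^2)^{3m}\le(nd)^{Cm}$ variables $A_0,B_0$. Apply Bernstein's inequality at level $C_1\epsilon_n\sqrt m$ with $C_1$ large. Since $\epsilon_n\sqrt m\le1$, each variable deviates by more than this with probability at most $2(nd)^{-cC_1m}$. By a union bound over the variables and over $m$, with probability at least $1-1/(4n)$ all their sample means are within $C_1\epsilon_n\sqrt m$ of their expectations. The deviation in the lemma is then at most $2C_1\epsilon_n\sqrt m+2\,\mathbb EB_0\le C\epsilon_n\sqrt m$. ∎

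### C.4 Proof of Lemma 3

*Proof.* Write $P:=\sum_j\delta_j^\top x\,\chi_j^*$.

*Non-collinear rows.* Suppose that $\mathbb EP^2=0$. For each $j$, pick a point that lies on the hyperplane $\{\theta_j^{*\top}x=0\}$ and on none of the others. Near this point, $P$ is linear on either side of the hyperplane, with coefficient vectors that differ by $\delta_j$. Both must vanish, so $\delta_j=0$. The quadratic form in (6) is thus positive definite.

*Orthogonal rows.* By rotation invariance, we may assume $\chi_j^*=\mathbf 1\{x_j>0\}$, where $x_j$ now denotes the $j$th coordinate of $x$. The even part of $P$ is $\frac12\sum_{j,k}\delta_{jk}x_k\operatorname{sign}(x_j)$, and it is orthogonal to the odd part.

The variable $x_k\operatorname{sign}(x_j)$ has variance $1-2/\pi$ if $k=j$ and variance $1$ otherwise. By sign symmetry, the only correlated pairs are those indexed by $(j,k)$ and $(k,j)$, which have covariance $2/\pi$. The covariance matrix of these variables therefore has smallest eigenvalue at least $1-2/\pi$. Hence

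$$\mathbb EP^2\ge\tfrac14\big(1-\tfrac2\pi\big)\|\delta\|^2\ge\tfrac1{12}\|\delta\|^2 .\qquad∎$$
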